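\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\KK}{\mathbf{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\THB}{\textup{TH}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[Limits of the Semidefinite Approach]{Limits of the Semidefinite Approach to the $K_i$-Free Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For each fixed $i\ge3$ we construct integrality gaps for the theta body relaxations of the weighted $K_i$-free problem that persist for $n^{\Omega(1)}$ levels on $n$-vertex graphs. They show that, at any fixed level $k\ge\lceil i/2\rceil$, the gap is $1+1/i-1/i^2+O(i^{-3})$ on weighted $i$-partite graphs and $1+\Theta(1/i)$ on all weighted graphs. For $K_i$-cover on weighted $i$-partite graphs, it lies between $i/2-1$ and $i/2$. For the triangle free problem the gap is exactly $3/2$, already with unit weights, and it is NP-hard to approximate the problem within any smaller constant factor.
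\end{abstract}

\maketitle

\section{Introduction}
A semidefinite hierarchy approximates the convex hull of a set of $0/1$ vectors by a shrinking sequence of convex sets. We can judge these sets by the facets they capture, or by their {\em integrality gap}, the worst ratio between the relaxed and the true optimum. Gouveia and Pfeiffer \cite{GP} showed that the {\em theta bodies} of \cite{GPT} capture large families of facets for the $K_i$-cover problem of Conforti, Corneil and Mahjoub \cite{CCM}. In this paper we show that, in the worst case, even polynomially many levels of this hierarchy gain little over linear programming.

Let $\KK_j$ be the set of $j$-cliques of a graph $G$, and let $w$ be a nonnegative weight function on $\KK_{i-1}$ with total weight $|w|>0$. A set $F\subseteq\KK_{i-1}$ is {\em $K_i$-free} if no $i$-clique has all of its $(i-1)$-subsets in $F$. The complement of such a set is a {\em $K_i$-cover}. We write $\alpha$ for the largest weight of a $K_i$-free set and $\vartheta_k$ for the maximum of $w$ over the $k$-th theta body. The corresponding values for covers are $\tau=|w|-\alpha$ and $\tau_k=|w|-\vartheta_k$.

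Some covers can be found without any optimization. If $G$ is $i$-partite, the $(i-1)$-cliques that miss a given part form a cover, so $\tau\le|w|/i$. If $i=3$, the complement of a random cut gives $\tau\le|w|/2$. We construct instances in which these trivial covers are essentially optimal, while the theta bodies report far cheaper ones. Up to an arbitrary error $\eps|w|$, and for all $k\le n^{\delta}$, where $n=|V(G)|$ and $\delta=\delta(i,\eps)>0$, we obtain
\begin{enumerate}
\item $\tau=|w|/i$ and $\tau_k\le 2|w|/(i(i-2))$, on weighted $i$-partite graphs, for every $i\ge5$;
\item $\tau=|w|/2$ and $\tau_k\le|w|/4$, with unit weights, for $i=3$.
\end{enumerate}
For $k\ge\lceil i/2\rceil$, the first of these determines the worst ratio $\vartheta_k/\alpha$ on weighted $i$-partite graphs to within $O(i^{-3})$, and the second shows that the worst ratio for triangles is $3/2$. For $i=4$ we obtain a weighted gap of $10/9$, with no matching upper bound. The constructions in (1) and (2) also give hardness of approximation, under randomized and deterministic reductions respectively.

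Most earlier work concerns covers. Krivelevich \cite{Kri} proved a factor of 2 for the linear relaxation of triangle cover, which gives $\tau\le2\tau_2$ \cite{GP}. Kortsarz, Langberg and Nutov \cite{KLN} showed that this factor is tight for the linear program, and that improving it is as hard as improving the factor 2 for vertex cover. The latter is NP-hard according to a recent preprint \cite{OAI}. Guruswami and Sandeep \cite{GS} obtained the factor $i/2+O(\sqrt{i\log i})$ for an unweighted hypergraph version of $K_i$-cover, and asked whether stronger relaxations can beat $i/2$. By (1), in the weighted problem $n^\delta$ levels of theta bodies cannot beat $i/2-1$. A gap for covers says little about the $K_i$-free problem unless $\tau$ is also a large fraction of $|w|$, and arranging this is our main task. For the triangle free problem, \cite{KLN} gives a $2/3$-approximation. The strongest explicit hardness factor that we found in the literature is $25/26$, for weighted graphs, from work of Nakajima and \v{Z}ivn\'y \cite{NZ}.

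Section 2 contains the upper bounds and the tools common to all of our constructions. Section 3 treats $i\ge5$, and Section 4 treats triangles and $K_4$.

\section{Theta bodies and formulas}
Let $I$ be the vanishing ideal of the characteristic vectors of the $K_i$-free sets of $G$. A point belongs to $\THB_k(I)$ if it satisfies $f\ge0$ for every affine $f$ that is congruent mod $I$ to a sum of squares of polynomials of degree at most $k$. Let $\tau^*$ be the least weight of a fractional $K_i$-cover. By \cite[Corollary 3.2]{GP}, $\tau_k\ge\tau^*$ whenever $k\ge\lceil i/2\rceil$. Known rounding results therefore give the following bounds.

\begin{proposition}\label{upper}
Let $i\ge3$ and $k\ge\lceil i/2\rceil$.
\begin{enumerate}
\item If $i=3$, then $\vartheta_k/\alpha\le3/2$.
\item If $G$ is $i$-partite, then $\tau\le\frac i2\tau_k$ and $\vartheta_k/\alpha\le1+\frac{i-2}{i(i-1)}$.
\item If $i\ge7$, then $\vartheta_k/\alpha\le(1-6.239/i)^{-1}$.
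\end{enumerate}
\end{proposition}
\begin{proof}
If $\tau\le a|w|$ and $\tau\le b\tau^*$ with $a<1\le b$, then $\vartheta_k/\alpha\le(1-a/b)/(1-a)$. For (1), take $a=1/2$ and $b=2$, using the weighted form of Krivelevich's theorem \cite{CDMMS}. In (2), a $K_i$-cover is a vertex cover of an $i$-partite $i$-uniform hypergraph. So we may take $a=1/i$ and, by a theorem of Lov\'asz (see \cite{AHK}), $b=i/2$; weights are handled by duplicating vertices. For (3), Pikhurko \cite[Theorem 1.1]{Pik} gives a family of $(i-1)$-subsets of $V(G)$, of density at most $6.239/i$, with a member inside every $i$-set. A random relabeling of this family shows that $\tau\le6.239|w|/i$.
\end{proof}

From now on $i$ is fixed, and $\eps=1/\ell$ for an integer $\ell\ge4$. A {\em constant} may depend on $i$ and $\eps$, but the factor hidden in $O(\eps)$ depends only on $i$. We write $\mu_p$ for the law of a random subset that contains each element independently with probability $p$. Our first tool is due to Sachdeva and Saket.

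\begin{lemma}[{\cite[Lemma 2.8]{SS}}]\label{cross}
There is an integer $T=T(\eps)\ge1$ with the following property. Let $p_1,\dots,p_h\in[0,1-\eps)$ have sum at least 1, and let $\mathcal F_1,\dots,\mathcal F_h$ be families of subsets of a finite set with $\mu_{1-p_j-\eps}(\mathcal F_j)\ge\eps$. Then there are $A_j\in\mathcal F_j$ with $|A_1\cap\dots\cap A_h|<T$.
\end{lemma}

To match the notation of \cite{SS}, take $q_j=p_j+\eps/2$ and $\delta=\eps/2$ there. We also need two consequences of Bessel's inequality. Put $T'=T\eps^{-T-2}$.

\begin{lemma}\label{bessel}
\begin{enumerate}
\item If $\phi$ is a random variable in $[0,1]$ and $E_1,E_2,\dots$ are independent events of probability at least $p$, then $\sum_s(\EE[\phi\mid E_s]-\EE\phi)^2\le1/(4p)$.
\item Let $\Sigma$ be finite, let $B\subseteq\Sigma$ have law $\mu_\eps$, and let $\phi:2^\Sigma\to[0,1]$. There is $L\subseteq\Sigma$ with $|L|\le T'$ such that $\EE[\phi(B)\mid B\supseteq Z]\le\EE\phi(B)+\eps$ whenever $|Z|<T$ and $Z\cap L=\emptyset$.
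\end{enumerate}
\end{lemma}
\begin{proof}
The functions $\one_{E_s}/\Pr[E_s]-1$ are orthogonal, have mean zero, and have squared norm at most $1/p$. Since $\phi$ has variance at most $1/4$, (1) follows. For (2), take a maximal disjoint family of sets $Z$ with $|Z|<T$ that violate the inequality. By (1) it has at most $\eps^{-T-2}$ members. Let $L$ be its union.
\end{proof}

All of our graphs are built from formulas. A {\em formula} is a 3-CNF in which each clause has three distinct variables and each variable occurs at most $\Delta$ times. It is {\em far} if every assignment violates at least a fraction $\gamma_0$ of the clauses. A {\em pseudoexpectation of order $d$} for a formula in $N$ variables is a linear functional $\PE$ on the functions of degree at most $2d$ on $\{0,1\}^N$ such that $\PE1=1$, $\PE f^2\ge0$ when $\deg f\le d$, and $\PE$ vanishes on the indicator of violating any given clause.

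\begin{lemma}\label{formulas}
For suitable absolute constants $\Delta,\gamma_0,c_0>0$, it is NP-hard to distinguish satisfiable formulas from far ones, and for all large $N$ some far formula in $N$ variables has a pseudoexpectation of order $c_0N$.
\end{lemma}
\begin{proof}
The first claim is the hardness of 3SAT-5 \cite[Section 2.1]{Fei}. For the second, take $dN$ random parity equations on three variables each, with $d$ a large absolute constant. With high probability no assignment satisfies more than $0.6dN$ of them, while a pseudoexpectation of order $\Omega(N)$ satisfies them all \cite{Gri,Sch}. Delete every equation containing a variable that occurs more than $1000d$ times. By Markov's inequality, each equation is deleted with probability at most $0.009$, so with probability at least $0.9$ we delete at most a tenth of them. Every assignment then violates at least a third of the rest. Now write each equation as four clauses.
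\end{proof}

Given a formula and an integer $t$, let $X$ be the set of $t$-tuples of clauses, and let $Y$ be the set of $t$-tuples of variables that occur in the formula. Write $y\sim x$ if each entry of $y$ occurs in the corresponding entry of $x$. A {\em random pair} $(x,y)$ consists of a uniform $x$ and a uniform one of its $3^t$ neighbors. Identify $R=[7]^t$ with the tuples of satisfying assignments of the clauses of $x$. Put $\Sigma=\{0,1\}^t$, and let $\pi_{xy}:R\to\Sigma$ be restriction.

For a far formula, Raz's theorem \cite{Raz} says that any choice of one label in $R$ for each $x$ and one in $\Sigma$ for each $y$ is consistent on a random pair with probability $2^{-\Omega(t)}$. By picking labels at random from lists, we can therefore fix a constant $t$ such that, for every far formula,
\begin{equation}\label{raz}
\Pr[\pi_{xy}(W_x)\cap L_y\ne\emptyset]\le\eps
\end{equation}
whenever all $W_x\subseteq R$ and $L_y\subseteq\Sigma$ have size at most $T'$. We also take $t$ so large that $\mu_{1/2-\eps}\{A\subseteq R:|A|<T\}\le\eps$.

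For $A\subseteq R$, let $\chi_{x,A}$ be the indicator that an assignment satisfies all clauses of $x$ and induces a label in $A$. For $B\subseteq\Sigma$, let $\chi_{y,B}$ be the indicator that its restriction to $y$ is {\em not} in $B$. These functions have degree at most $3t$, and
\begin{equation}\label{zero}
\chi_{y,B}\prod_j\chi_{x,A_j}=0\quad\text{if $y\sim x$ and }\pi_{xy}\Big(\bigcap_jA_j\Big)\subseteq B.
\end{equation}
A nonnegative function of $3t$ variables is the square of another such function. So a pseudoexpectation of order at least $3t$ induces a probability distribution on the variables of $x$, supported on assignments that satisfy its clauses. Consequently
\begin{equation}\label{means}
\EE_{A\sim\mu_p}\PE\chi_{x,A}=p,\qquad\EE_{B\sim\mu_\eps}\PE\chi_{y,B}=1-\eps.
\end{equation}

An {\em encoding} is a map $\Phi$ from $\{0,1\}^N$ to characteristic vectors of $K_i$-free sets of $G$, each coordinate of which is a constant or one of the functions $\chi$. The next lemma is the usual way of passing a gap through a reduction; compare \cite{Tul}.

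\begin{lemma}\label{transfer}
If $\Phi$ is an encoding and $\PE$ has order at least $3tk$, then $\PE\Phi\in\THB_k(I)$.
\end{lemma}
\begin{proof}
Suppose that $f$ is affine and $f\equiv\sum g_j^2$ mod $I$ with $\deg g_j\le k$. Then $f(\PE\Phi)=\PE f(\Phi)=\sum\PE\,g_j(\Phi)^2\ge0$.
\end{proof}

Our graphs will have $n\le N^{O(1)}$ vertices, with a constant exponent. For the formulas with a pseudoexpectation from Lemma \ref{formulas}, we get $\vartheta_k\ge w\cdot\PE\Phi$ for all $k\le n^\delta$. For a satisfiable formula we can let $\PE$ be evaluation at a satisfying assignment, and then $\alpha\ge w\cdot\PE\Phi$. Thus an integrality gap and a hardness result both follow once we compute $w\cdot\PE\Phi$ from \eqref{means} and bound $\alpha$ for far formulas.

\section{A lower bound for large cliques}
In this section we prove the following.

\begin{theorem}\label{large}
For every $i\ge5$ and $\eps>0$ there are $\delta>0$ and weighted complete $i$-partite graphs, with arbitrarily large numbers $n$ of vertices, such that
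$$\tau\ge\Big(\frac1i-\eps\Big)|w|\quad\text{and}\quad\tau_k\le\Big(\frac2{i(i-2)}+\eps\Big)|w|\quad\text{for all }k\le n^\delta.$$
For small $\eps$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm distinguishes weighted $i$-partite graphs with $\tau\ge(\frac1i-\eps)|w|$ from those with $\tau\le(\frac2{i(i-2)}+\eps)|w|$.
\end{theorem}

Put $r=i-1$ and $h=i-2$. The proof has three steps. We first build a covering problem on an $r$-partite hypergraph, in which uncovered hyperedges carry a large penalty. We then reduce the penalty to 1, which is what makes the optimal cover a large fraction of the total weight. Finally we realize the $r$ parts and the penalty as the $i$ types of $(i-1)$-cliques in an $i$-partite graph.

The first step adapts the long code constructions of \cite{DGKR,SS}, with biases taken from the example of Aharoni, Holzman and Krivelevich \cite{AHK}. A random {\em type} $p$ equals $0$ with probability $1-2/h$, and equals each of $\frac2{h\ell},\frac4{h\ell},\dots,\frac2h$ with probability $\frac2{h\ell}$. The types larger than $p$ have total probability $2/h-p$, and the mean type is $2(1+\eps)/h^2$.

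For $j\le h$, let $U_j$ be the set of triples $(x,p,A)$ with $x\in X$, $p$ a type and $A\subseteq R$. Give it the probability measure $w_j$ under which $x$ is uniform, $p$ is a random type and $A\sim\mu_{1-p-\eps}$. Let $U_r$ be the set of pairs $(y,B)$ with $y\in Y$ and $B\subseteq\Sigma$. Under its measure $w_r$, $y$ comes from a random pair and $B\sim\mu_\eps$. Each element $a$ of these sets has an associated function $\chi_a$, namely $\chi_{x,A}$ or $\chi_{y,B}$. By \eqref{means},
\begin{equation}\label{cheap}
\sum_{j=1}^r\EE_{a\sim w_j}(1-\PE\chi_a)=\frac2h+O(\eps).
\end{equation}

A {\em hyperedge over $(x,y)$}, where $y\sim x$, is a tuple
$$\big((x,p_1,A_1),\dots,(x,p_h,A_h),(y,B)\big)\quad\text{with}\quad\pi_{xy}(A_1\cap\dots\cap A_h)\subseteq B.$$
Let the constant $M$ bound the number of hyperedges over any pair, and let $\nu$ be the law of a uniform hyperedge over a random pair. By taking $B=\Sigma$ or $A_1=\emptyset$, we see that every element over $x$ or $y$ lies in a hyperedge over $(x,y)$. Hence the marginals of $\nu$ satisfy $w_j\le M\nu_j$.

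\begin{lemma}\label{base}
If the formula is far, then all functions $g_j:U_j\to[0,1]$ satisfy
$$\sum_{j=1}^r\EE_{w_j}(1-g_j)+M\,\EE_{e\sim\nu}\prod_{j=1}^rg_j(e(j))\ge1-2\eps.$$
\end{lemma}
\begin{proof}
The left side is affine in each $g_j$, so we may assume that $g_j$ is the indicator of a set $F_j$. Let $c(x)=\sum_{j\le h}\EE_{w_j}[1-g_j\mid x]$ and $c(y)=\EE_{w_r}[1-g_r\mid y]$. The first sum is the mean of $c(x)+c(y)$ over a random pair.

Let $p_j(x)$ be the largest type $p$ for which $\{A:(x,p,A)\in F_j\}$ has $\mu_{1-p-\eps}$-measure at least $\eps$. If for some $j$ there is no such type, then $c(x)\ge1-\eps$. If all $p_j(x)$ exist and their sum is less than 1, then
$$c(x)\ge(1-\eps)\sum_{j\le h}\big(2/h-p_j(x)\big)\ge1-\eps.$$
In these two cases put $W_x=\emptyset$. Otherwise, Lemma \ref{cross} gives elements $(x,p_j(x),A_j)\in F_j$ such that $W_x=\bigcap_jA_j$ has size less than $T$.

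Let $L_y$ be given by Lemma \ref{bessel}(2) for the function $B\mapsto1-g_r(y,B)$. Consider a pair $(x,y)$ such that $\pi_{xy}(W_x)\cap L_y=\emptyset$ and no hyperedge over $(x,y)$ lies in $\prod_jF_j$. In the third case above, $g_r(y,B)=0$ for all $B\supseteq\pi_{xy}(W_x)$, so $c(y)\ge1-\eps$. Thus $c(x)+c(y)\ge1-\eps$ in every case. By \eqref{raz}, such pairs have probability at least $1-\eps-M\nu(\prod_jF_j)$.
\end{proof}

To remove the factor $M$, we repeat the problem in parallel and erase entries at random. Erasures of this kind are the anchoring idea of Bavarian, Vidick and Yuen \cite{BVY}; we prove the statement we need directly.

Draw $e_1,\dots,e_J$ independently from $\nu$, and draw independent uniform subsets $V_1,\dots,V_r$ of $[J]$. Player $j$ receives the {\em question} $q_j\in Q_j=(U_j\cup\{*\})^J$, where $q_j(z)=e_z(j)$ if $z\in V_j$ and $q_j(z)=*$ otherwise. In a {\em strategy}, each player uses this question and private randomness to choose a set $S_j\subseteq V_j$. Define
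$$\cost_j=\frac1J\sum_{z=1}^J\sum_{a\in U_j}w_j(a)\Pr[z\notin S_j\mid q_j(z)=a].$$

\begin{lemma}\label{repeat}
There is a constant $J$ such that, if the formula is far, every strategy satisfies
$$\sum_{j=1}^r\cost_j+\Pr[S_1\cap\dots\cap S_r\ne\emptyset]\ge1-4\eps.$$
\end{lemma}
\begin{proof}
Choose an integer $m_0\ge2^rM/\eps$, and then $J$ so that $\rho=2^{m_0}/\sqrt J$ is at most $\eps/(3rM)$. Let $z_1,z_2,\dots$ be independent uniform elements of $[J]$, and let $\mathcal N_m$ be the event that none of $z_1,\dots,z_m$ lies in $\bigcap_jS_j$. These events decrease, so we can fix $m<m_0$ with $\Pr[\mathcal N_m\setminus\mathcal N_{m+1}]\le1/m_0$.

The {\em record} of player $j$ is the vector $b_j=(\one[z_s\in S_j])_{s\le m}$. The records determine whether $\mathcal N_m$ holds. Put $z=z_{m+1}$, and let $\omega$ consist of $z_1,\dots,z_{m+1}$ and all $e_{z'}$ with $z'\ne z$. Given $\omega$, the hyperedge $e_z$ has law $\nu$. Given $\omega$ and $e_z$, the pairs $(V_j,S_j)$ are independent. For fixed $\omega$, define
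\begin{align*}
P_j(b)&=\Pr[b_j=b\mid\omega,\ q_j(z)=*],\\
P_j^a(b)&=\Pr[b_j=b\mid\omega,\ q_j(z)=a],\\
g_j^b(a)&=\Pr[z\in S_j\mid\omega,\ q_j(z)=a,\ b_j=b],
\end{align*}
with $g_j^b(a)=0$ if $P_j^a(b)=0$. Conditioning further on $e_z$ does not change these quantities.

Fix all the hyperedges, the indices $z_1,\dots,z_m$ and a vector $b$. Apply Lemma \ref{bessel}(1) to $\one[b_j=b]$ and the $J$ events $\{z\in V_j\}$. It shows that $P_j^{e_z(j)}(b)-P_j(b)$ has mean square at most $2/J$ over $z$. Summing over the $2^m$ vectors $b$ gives
\begin{equation}\label{close}
\EE_\omega\EE_{a\sim\nu_j}\|P_j^a-P_j\|_1\le\rho.
\end{equation}

Now apply Lemma \ref{base} to $g_1^{b_1},\dots,g_r^{b_r}$. Multiply by $\prod_jP_j(b_j)$, sum over the tuples of records for which $\mathcal N_m$ holds, and average over $\omega$. We estimate each term of the resulting inequality.

In the $j$-th term of the first sum, extend the summation to all tuples and replace $P_j$ by $P_j^a$. By \eqref{close} and $w_j\le M\nu_j$, this term is at most $\cost_j+M\rho$. In the penalty term, replace every $P_j$ by $P_j^{e_z(j)}$. This bounds it by
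$$Mr\rho+M\Pr\Big[\mathcal N_m,\ z\in\bigcap_jS_j\ \Big|\ z\in\bigcap_jV_j\Big]\le Mr\rho+\frac{2^rM}{m_0}.$$
Finally, the true law of $b_j$ given $\omega$ and $e_z$ is the average of $P_j$ and $P_j^{e_z(j)}$. So the right side is at least $\Pr[\mathcal N_m]-r\rho-2\eps$. Altogether $\sum_j\cost_j\ge\Pr[\mathcal N_m]-4\eps$, and $\mathcal N_m$ holds whenever $\bigcap_jS_j=\emptyset$.
\end{proof}

In a graph, two faces of an $i$-clique share all but one of their vertices, so they have much more common information than the players above. The next lemma will show that this information is useless if questions are assigned to faces at random. It is a dense model theorem, and its proof follows the minimax argument of \cite{Gow,RTTV}.

A {\em cylinder intersection} on $[m]^{r-1}$ is a product of $r-1$ functions with values in $\{0,1\}$, the $l$-th of which does not depend on the $l$-th coordinate. Let $\|f\|_\square$ be the maximum of $|\EE f\psi|$ over cylinder intersections $\psi$. Put $Q=\prod_jQ_j$ and $\eta=\eps/(r2^{rJ}|Q|)$.

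\begin{lemma}\label{dense}
For a suitable $m$ polynomial in $|Q|$, uniformly random maps $\lambda_j:[m]^{r-1}\to Q_j$ have the following property with probability at least $0.99$. For every $j$, every $q\in Q_j$ and every $f:[m]^{r-1}\to2^{[J]}$, there are functions $g_S\ge0$ on $[m]^{r-1}$, indexed by $S\subseteq[J]$, with $\sum_Sg_S=1$ and
$$\big\|\,|Q_j|\,\one[\lambda_j=q,\ f=S]-g_S\big\|_\square\le\eta\quad\text{for all }S.$$
\end{lemma}
\begin{proof}
A {\em test} is a tuple $(\psi_S)_S$ in which one entry is plus or minus a cylinder intersection and the others are zero. Suppose that the property fails for $j,q,f$. By the minimax theorem, some convex combination $\psi$ of tests satisfies
$$\sum_S\EE\big[(|Q_j|\one[\lambda_j=q,\ f=S]-g_S)\psi_S\big]>\eta$$
for all $g\ge0$ with $\sum_Sg_S=1$. Let $g$ select a largest entry of $\psi$ at each point. Then
\begin{equation}\label{witness}
\EE\big[(|Q_j|\one[\lambda_j=q]-1)\max_S\psi_S\big]>\eta.
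\end{equation}
Replace $\psi$ by the average of $s=\lceil4|Q|^2/\eta^2\rceil$ tests sampled independently from the combination. At each point the expected Euclidean error is at most $1/\sqrt s$. Hence some average of $s$ tests satisfies \eqref{witness} with $\eta/2$ in place of $\eta$.

There are at most $2^{s(1+J+rm^{r-2})}$ such averages. By Hoeffding's inequality, each one satisfies this inequality with probability at most $\exp(-m^{r-1}\eta^2/(2|Q|^2))$. A union bound over the averages, $j$ and $q$ finishes the proof when $m$ is a large constant times $s|Q|^2/\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
Fix maps $\lambda_j$ as in Lemma \ref{dense}. For $u\in[m]^r$, let $u_{-j}$ be $u$ with its $j$-th entry removed, and put $\lambda(u)=(\lambda_j(u_{-j}))_j\in Q$.

We first record a consequence of the lemma. Take any maps $f_j:[m]^{r-1}\to2^{[J]}$, put $f(u)=(f_j(u_{-j}))_j$, and let $g_{j,q,S}$ be the functions provided for $j,q,f_j$. For each $(q_j)_j\in Q$ and each set $\mathcal S$ of tuples $(S_1,\dots,S_r)$,
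\begin{equation}\label{count}
\Big||Q|\Pr_u[\lambda(u)=(q_j)_j,\ f(u)\in\mathcal S]-\EE_u\sum_{\mathcal S}\prod_jg_{j,q_j,S_j}(u_{-j})\Big|\le\eps.
\end{equation}
To see this, fix a tuple in $\mathcal S$ and replace the factors $|Q_j|\one[\lambda_j=q_j,f_j=S_j]$ by $g_{j,q_j,S_j}$ one at a time. When replacing the $j$-th, fix $u_j$. The product of the other factors is then $|Q|$ times a convex combination of cylinder intersections in $u_{-j}$. Each replacement therefore costs at most $|Q|\eta$, and there are at most $r2^{rJ}$ replacements.

Taking $\mathcal S$ to be all tuples shows that each fiber of $\lambda$ has density between $(1-\eps)/|Q|$ and $(1+\eps)/|Q|$. So the conditional probability of $f(u)\in\mathcal S$ on a fiber is at least the expectation in \eqref{count} minus $2\eps$. The same holds for a single pair $\lambda_j,f_j$, by testing against the constant function 1.

Let $G$ be the complete $i$-partite graph whose parts are $r$ copies of $[m]$ and one copy of $[J]$. Its $i$-cliques are the pairs $(u,z)$, and their faces are $u$ and the pairs $(u_{-j},z)$. Put
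$$c_j(q,z)=\frac1Jw_j(q(z))\Pr[q_j=q\mid q_j(z)=q(z)]$$
if $q(z)\ne*$, and $c_j(q,z)=0$ otherwise. These numbers sum to 1, and $\cost_j=\sum_{q,z}c_j(q,z)\Pr[z\notin S_j\mid q_j=q]$. Spread the weight $c_j(q,z)$ evenly over the faces $(u_{-j},z)$ with $\lambda_j(u_{-j})=q$. Spread the probability of each tuple of questions evenly over the faces $u$ in its fiber under $\lambda$. Each of the $i$ types of face has total weight 1, so $|w|=i$.

Define $\Phi$ as follows. Its coordinate at $(u_{-j},z)$ is $\chi_a$ if the $z$-th entry of $\lambda_j(u_{-j})$ is $a\ne*$, and is 0 otherwise. Its coordinate at $u$ is 1 if $u$ has positive weight, and is 0 otherwise. If $u$ has positive weight and none of the $r$ entries at $z$ is $*$, these entries form a hyperedge. So $\Phi$ is an encoding by \eqref{zero}, and \eqref{cheap} gives $|w|-w\cdot\PE\Phi=2/(i-2)+O(\eps)$.

Now let the formula be far and let $F$ be $K_i$-free. Put $f_j(u_{-j})=\{z:(u_{-j},z)\in F\}$. If the sets $f_j(u_{-j})$ have a common element, then $u\notin F$. Each $u$ defines a strategy: on question $q$, player $j$ picks $S$ with probability $g_{j,q,S}(u_{-j})$ and answers $S\cap V_j$. By the estimates above, the faces of type $j$ outside $F$ have weight at least $\EE_u\cost_j-2\eps$. The faces $u$ outside $F$ have weight at least $\EE_u\Pr[\bigcap_jS_j\ne\emptyset]-2\eps$. Lemma \ref{repeat} now gives $\tau\ge1-(2i+4)\eps$.

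The construction takes randomized polynomial time. Both claims follow from the discussion after Lemma \ref{transfer}, on rescaling $\eps$.
\end{proof}

Combining the theorem with Proposition \ref{upper} gives the gaps stated in the abstract.

\begin{corollary}
Fix $i\ge5$ and $k\ge\lceil i/2\rceil$. Over weighted $i$-partite graphs,
$$1+\frac{i-4}{(i-1)(i-2)}\le\sup\frac{\vartheta_k}\alpha\le1+\frac{i-2}{i(i-1)},\qquad\frac i2-1\le\sup\frac\tau{\tau_k}\le\frac i2.$$
Both bounds on the first supremum are $1+1/i-1/i^2+O(i^{-3})$. Over all weighted graphs, $\sup\vartheta_k/\alpha=1+\Theta(1/i)$.
\end{corollary}

\section{Small cliques}
The construction above spends two of the $i$ faces on auxiliary roles, and gives nothing for $i\le4$. Here we let one face play both roles.

\subsection{The integrality gap of the triangle free problem}
By Proposition \ref{upper}(1), the ratio in the following theorem is best possible.

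\begin{theorem}\label{triangle}
Let $i=3$. For every $\eps>0$ there are $\delta>0$ and graphs with unit weights, with arbitrarily large numbers $n$ of vertices, such that
$$\alpha\le(1/2+\eps)|E|\quad\text{and}\quad\vartheta_k\ge(3/4-\eps)|E|\quad\text{for all }k\le n^\delta.$$
For $\eps<1/8$, it is NP-hard to distinguish graphs with $\alpha\ge(3/4-\eps)|E|$ from graphs with $\alpha\le(1/2+\eps)|E|$.
\end{theorem}

We will use a Cayley graph with two sets of generators, $C$ and $D$, of nearly equal size. The theta body will keep about half of the $C$-edges and nearly all of the $D$-edges. A triangle free subgraph, on the other hand, will have to give up about one $D$-edge for each $C$-edge that it keeps.

Let $\mathcal A$ be a list of subsets of $R$, with repetitions and of constant length, whose uniform distribution is $\mu_{1/2-\eps}$. Repeated entries count as different members. A {\em label} is a member of $\mathsf A=X\times\mathcal A$. A {\em color} is a pair $(y,B)$ with $y\in Y$ and $B\subseteq\Sigma$. Let $\mathsf B$ be a list of colors, of polynomial length, in whose uniform distribution $y$ comes from a random pair and $B\sim\mu_\eps$. Two different labels $(x,A)$ and $(x,A')$ are {\em compatible} with $(y,B)$ if $y\sim x$ and $\pi_{xy}(A\cap A')\subseteq B$.

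Each color is compatible with at least one and at most $M_1=\Delta^t|\mathcal A|^2$ pairs. Put $M_2=3^t2^{|\Sigma|}|\mathcal A|$. Fix a power $\beta$ of $1/2$ with $12M_2\beta^2\le\eps^3$, and put $J=M_1/\beta^3$. All groups below are vector spaces over $\FF_2$ of polynomial size. The {\em bias} of a distribution, or of the uniform distribution on a set, is the largest absolute mean of a nontrivial character. We need three groups; as in Alon's triangle free Cayley graphs \cite{Alo}, they come from BCH codes.

First, let $\Gamma=\FF^2$, where $\FF$ is a field of characteristic 2 with at least $|\mathsf A|/\beta$ elements. Assign to the labels $a$ distinct elements $g_a$ of the form $(s,s^3)$. For $a\ne a'$, the sum $g_a+g_{a'}$ is nonzero and determines $\{a,a'\}$. Choose $\Gamma_0\subseteq\Gamma$ of density $\beta$ containing 0 and all these sums. For a color $b$, let $P_b$ be the set of sums of the pairs compatible with $b$. Let $\zeta_b:\Gamma\to\Gamma$ fix every point outside $\Gamma_0$ and map $\Gamma_0$ onto $P_b$ as evenly as possible. The image of a uniform point has bias at most $2\beta$, and takes each value in $P_b$ with probability at least $\beta/(2M_1)$. Call $\Omega=\mathsf B\times\Gamma^J$ the set of {\em seeds}.

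Second, we need a group $\Lambda$ with disjoint subsets $L_\omega$, $\omega\in\Omega$, of equal size and bias at most $\beta$, such that no three elements of their union sum to zero. Take $\Lambda=\FF_{2^m}^2$ with $m$ odd, so that $s\mapsto s^5$ permutes $\FF_{2^m}$. Assign to the seeds distinct nonzero cosets $U_\omega$ of a subspace of $\FF_{2^m}$ of index at most $2|\Omega|$, and put $L_\omega=\{(s,s^3):s^5\in U_\omega\}$. If nonzero $s_1,s_2,s_3$ sum to zero, their cubes sum to $s_1s_2s_3\ne0$. Weil's bound says that a nontrivial additive character, summed over the values of a polynomial of odd degree $d$, has sum at most $(d-1)2^{m/2}$ in absolute value. Expanding the indicator of $U_\omega$ in characters, we find that $L_\omega$ has bias at most $8|\Omega|2^{-m/2}$. Choose $m$ to make this at most $\beta$.

Third, to balance the numbers of edges, put
$$\rho_0=\frac{\sum_\omega|L_\omega|}{J|\mathsf A||\Gamma|^{J-1}|\Lambda|}\le1.$$
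We need a group $\Theta$ and a subset $H$ of density $\rho\in[\rho_0,(1+\eps)\rho_0]$ and bias at most $\beta\sqrt\rho$. Take $\Theta=\FF_q^2$ and $H=\{(s,s^3+s'):s\in\FF_q,\ s'\in H_0\}$, where $|H_0|=\lceil\rho_0q\rceil$. The bias is at most $2/\sqrt q$, so any power of two $q\ge4/(\eps\beta^2\rho_0)$ will do.

Let $\GG=\FF_2^J\times\Gamma^J\times\Lambda\times\Theta$, and let $\mathbf e_1,\dots,\mathbf e_J$ be the standard basis of $\FF_2^J$. For $z\in[J]$ and a label $a$, put
$$C_{z,a}=\{(\mathbf e_z,\gamma,l,h)\in\GG:\gamma_z=g_a,\ h\in H\}.$$
Let $C_{z,x}=\bigcup_{A}C_{z,(x,A)}$, and let $C$ be the union of all these sets. Each seed $\omega=(b,s_1,\dots,s_J)$ contributes to $D$ the elements
$$\big(0,(\zeta_b(s_1),\dots,\zeta_b(s_J)),l,h\big),\qquad l\in L_\omega,\ h\in\Theta.$$
The coordinate $l$ determines the seed. Let $D_b$ consist of the elements whose seed has color $b$. We have $|C|/|D|=\rho/\rho_0\in[1,1+\eps]$.

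Let $G$ be the Cayley graph of $\GG$ with generators $C\cup D$. A triangle gives three generators with sum zero. They are not all in $D$, by the choice of $\Lambda$. The first coordinate then forces them to lie in $C_{z,a}$, $C_{z,a'}$ and $D_b$ for a common $z$. Now $g_a+g_{a'}$ lies in $\Gamma_0$ and in the image of $\zeta_b$, hence in $P_b$. Thus {\em the labels in any triangle are compatible with its color}. By \eqref{zero}, we obtain an encoding $\Phi$ by giving each edge the function $\chi$ of its label or color. By \eqref{means}, $\PE\Phi$ averages $1/2-\eps$ on the $C$-edges and $1-\eps$ on the $D$-edges.

The next lemma is the main step. In its application, $S$ describes the edges kept at one end of a $C$-edge, and $Z_1$ describes the edges deleted at the other end. The set $Z_2$ is needed only for $K_4$.

\begin{lemma}\label{key}
Suppose that the formula is far. Let $c$ be uniform in $C$, say $c\in C_{z,a}$ with $a=(x,A)$. Let $S\subseteq C$ and $Z_1,Z_2\subseteq D$ be random sets, each of which is separately independent of $c$. Let $\sigma$ be the density of $S$ in $C_{z,x}$. Let $\delta_s(y,B)$ be the density of $Z_s$ in $D_{(y,B)}$, and let $\delta_s$ be its mean over uniform $y\sim x$ and $B\sim\mu_\eps$. If $\mathcal E$ is the event $(c+S)\cap D\subseteq Z_1\cup Z_2$, then
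$$\EE\big[\one_{\mathcal E}\max(\sigma-\delta_1-\delta_2,0)\big]\le11\eps.$$
\end{lemma}
\begin{proof}
Given $a$, there are at most $M_2$ choices of a label $a'=(x,A')$ and a color $b$ such that $a,a'$ are compatible with $b$. For each choice put $g=g_a+g_{a'}$ and
$$D'=\{d\in D_b:c+d\in C_{z,a'}\}=\{d\in D_b:\gamma_z(d)=g,\ h(d)\in h(c)+H\}.$$
Let $\kappa(A')$ be the density of $S$ in $C_{z,a'}$. We claim that, given $a$, each of the three differences
\begin{equation}\label{errors}
\Pr_{d\in D'}[c+d\in S]-\kappa(A'),\qquad\Pr_{d\in D'}[d\in Z_s]-\delta_s(b)\quad(s=1,2)
\end{equation}
has mean square at most $4\beta^2$.

For the first, condition also on $S$ and $z$, so that $c$ is uniform in $C_{z,a}$. For uniform $d\in D'$, the last coordinate of $c+d$ is uniform in $H$ and independent of the others. The component of $d$ in $\Gamma^{[J]\setminus\{z\}}\times\Lambda$ has a law that does not depend on $c$. This law has bias at most $2\beta$. Indeed, for a character that is nontrivial on $\Lambda$ we condition on the seed, and for any other we use the independence of the coordinates $\zeta_b(s_{z'})$. The component of $c$ in the same group is uniform, so the claim follows from Parseval's identity.

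For the other two, condition instead on $Z_s$, so that $z$ and $h(c)\in H$ are uniform and independent. Let $\phi_z(h')$ be the density of $Z_s$ in $\{d\in D_b:\gamma_z(d)=g,\ h(d)=h'\}$, and let $\bar\phi_z$ be its mean over $\Theta$. The density of $Z_s$ in $D'$ is the mean of $\phi_z$ on $h(c)+H$. If $h(c)$ were uniform in $\Theta$, Parseval's identity would bound its mean square distance from $\bar\phi_z$ by $\beta^2\rho$. For $h(c)$ uniform in $H$ the bound is therefore $\beta^2$. Next, the events $\{\gamma_z(d)=g\}$, $z\in[J]$, are independent for uniform $d\in D_b$. Lemma \ref{bessel}(1) gives $\EE_z(\bar\phi_z-\delta_s(b))^2\le M_1/(2\beta J)\le\beta^2$. The claim follows by the triangle inequality.

By Chebyshev's inequality and the choice of $\beta$, outside an event of probability $\eps$ all the differences \eqref{errors}, for all $a'$ and $b$, are at most $\eps$ in absolute value.

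Now fix $S,z,x$, so that $A$ is uniform in $\mathcal A$. The mean of $\kappa$ is $\sigma$, so $\mathcal F=\{A':\kappa(A')\ge\sigma-\eps\}$ has measure at least $\eps$. By Lemma \ref{cross} with $p_1=p_2=1/2$, the sets that meet every member of $\mathcal F$ in at least $T$ points have measure less than $\eps$. So, outside an event of probability $2\eps$, we can choose $A'\in\mathcal F$ with $|A\cap A'|<T\le|A|$. In particular $A'\ne A$. Put $W=A\cap A'$, and put $W=\emptyset$ if there is no such choice.

Draw a uniform $y\sim x$, independently of everything else. Let $L_s(y)$ be given by Lemma \ref{bessel}(2) for $B\mapsto\delta_s(y,B)$. Conditioned on $Z_s$, these lists are fixed, $x$ is uniform, and $W$ is independent of $y$ given $x$. Sample a set $W_x$ for each $x$ from the conditional law of $W$ and apply \eqref{raz}. This shows that $\pi_{xy}(W)$ meets $L_s(y)$ with probability at most $\eps$, for each $s$.

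The exceptional events have total probability at most $5\eps$. Suppose that none occurs and that $\mathcal E$ holds. Every $B\supseteq\pi_{xy}(W)$ gives a color $(y,B)$ compatible with $a$ and $(x,A')$, and so
$$\sigma-2\eps\le\Pr_{d\in D'}[c+d\in S]\le\sum_s\Pr_{d\in D'}[d\in Z_s]\le\sum_s\delta_s(y,B)+2\eps.$$
Averaging over these $B$ gives $\sigma\le\sum_s\EE_{B\sim\mu_\eps}\delta_s(y,B)+6\eps$. This proves the lemma with $\EE_B\delta_s(y,B)$ in place of $\delta_s$. Jensen's inequality in $y$ gives the stated form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{triangle}]
The graph $G$ is built in deterministic polynomial time, and the coordinates of $\PE\Phi$ sum to $(3/4-O(\eps))|E|$. It remains to bound the size of a triangle free set $F$ when the formula is far.

Choose $u\in\GG$ and $c\in C$ uniformly and independently, say $c\in C_{z,x}$, and put $v=u+c$. Let $f=\one[uv\in F]$. Let $\sigma_u$ and $\sigma_v$ be the fractions of the $C_{z,x}$-edges at $u$ and at $v$ that lie in $F$. Apply Lemma \ref{key} with $Z_2=\emptyset$ and
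$$S=\{c'\in C:\{v,v+c'\}\in F\},\qquad Z_1=\{d\in D:\{u,u+d\}\notin F\}.$$
Each of $u$ and $v$ is independent of $c$, as required, and $\sigma=\sigma_v$. If $f=1$ then $\mathcal E$ holds, since $F$ has no triangle.

Both $\delta_1$ and $\sigma_u$ are functions of $(u,z,x)$, and $\EE[f\mid u,z,x]=\sigma_u$. With $\theta=\sqrt\eps$ we get
$$\EE\delta_1\ge\EE\frac{f\delta_1}{\sigma_u+\theta}\ge\EE\frac{f\sigma_v}{\sigma_u+\theta}-11\theta\ge\EE\Big[f\,\frac{\sigma_v+\theta}{\sigma_u+\theta}\Big]-12\theta\ge\EE f-12\theta.$$
The last step holds because exchanging $u$ and $v$ preserves the distribution and inverts the fraction. Now $\EE f$ is the fraction of $C$-edges in $F$, and $\EE\delta_1$ is the fraction of $D$-edges outside $F$. Since $|C|/|D|\in[1,1+\eps]$, we conclude that $|F|\le(1/2+O(\sqrt\eps))|E|$. Rescaling $\eps$ finishes the proof.
\end{proof}

In particular, the $2/3$-approximation of \cite{KLN} is optimal unless $\mathrm P=\mathrm{NP}$. The bound $\tau\le2\tau_2$ of \cite{GP} and the cut bound $\tau\le|E|/2$ are asymptotically tight on the same graphs.

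\subsection{An integrality gap for the $K_4$-free problem}
The same generators handle the remaining value of $i$.

\begin{theorem}
Let $i=4$. For every $\eps>0$ there are $\delta>0$ and weighted graphs, with arbitrarily large numbers $n$ of vertices, such that $\vartheta_k\ge(10/9-\eps)\alpha$ for all $k\le n^\delta$.
\end{theorem}
\begin{proof}
Take three copies of $\GG$, with typical elements $u$, $v_1$ and $v_2$. Join all vertices in different copies, and put the $D$-edges inside the first copy. The 4-cliques are the sets $\{u,u+d,v_1,v_2\}$ with $d\in D$. Spread weight 1 evenly over the triangles $\{u,v_1,v_2\}$ with $u+v_1+v_2\in C$. For each $s=1,2$, spread weight 1 evenly over the triangles $\{u,u+d,v_s\}$. Give each of these triangles the function $\chi$ of its generator, $u+v_1+v_2$ or $d$. Give all other triangles weight 0 and the function 0. As before, this is an encoding, and $w\cdot\PE\Phi=5/2-3\eps$.

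Let the formula be far and let $F$ be $K_4$-free. Choose $v_1,v_2\in\GG$ and $c\in C$ uniformly and independently, and put $u=v_1+v_2+c$. Each of the sets
\begin{align*}
S&=\{c'\in C:\{v_1+v_2+c',v_1,v_2\}\in F\},\\
Z_s&=\{d\in D:\{u,u+d,v_s\}\notin F\}
\end{align*}
is independent of $c$, and $c\in S$ implies $\mathcal E$. Let $p=\Pr[c\in S]=\EE\sigma$. Lemma \ref{key} gives
$$\EE(\delta_1+\delta_2)\ge\EE\big[\one[c\in S]\,\sigma\big]-11\eps=\EE\sigma^2-11\eps\ge p^2-11\eps.$$
Hence $F$ has weight at most $2+p-p^2+11\eps\le9/4+11\eps$.
\end{proof}

For $i\ge4$ our instances use weights, and we do not know whether the same gaps occur when every $(i-1)$-clique has weight 1. It is also natural to ask for the exact gap on general weighted graphs. Pikhurko \cite{Pik} asks whether the density $6.239/i$ used in Proposition \ref{upper} can be lowered to $(1+o(1))/i$. If it can, the lower bound on $\vartheta_k/\alpha-1$ from Theorem \ref{large} is asymptotically sharp for all graphs.

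\end{document}
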